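\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lg}{\mathcal{L}_\gamma}
\newcommand{\Pall}{\mathcal{P}(\Sigma)}
\newcommand{\Pid}{\mathcal{P}_{\mathrm{id}}(\Sigma)}
\newcommand{\fh}{\widehat f}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Causality-Inspired Robustness without Ellipticity:\\ Sharp Thresholds for Optimality among All Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causality-inspired prediction methods protect against interventions whose directions are learned from heterogeneous data and whose strength is bounded by a radius. Sola, B\"uhlmann and Shen proposed such a method for nonlinear models, CIRRL, and stated that it minimizes the worst-case risk among all predictors if the noise and the interventions are elliptical and a mean condition holds. We prove that beyond an explicit finite radius none of these assumptions is needed. Once the bound on the second moment of the interventions dominates the noise covariance, CIRRL is exactly minimax for \emph{every} noise distribution with finite variance. More precisely, for two ratios $q$ and $r$ computed from second moments of the training distributions, this distribution-free optimality holds if $q\ge1$ and $qr\ge9/8$, and fails if $q<1$ or $qr<1$. None of these constants can be improved. Over infinitely divisible noise the exact threshold is $qr=1$, and below it we give a formula for the largest possible gain over CIRRL. We also characterize the noise distributions for which CIRRL is minimax for all radii and training environments. This shows that ellipticity is neither necessary nor sufficient.
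\end{abstract}

\section{Introduction}

A prediction model is often used on data whose distribution differs from the one it was trained on. Distributional robustness accounts for this by minimizing the largest risk over a set of test distributions. A causal model suggests a natural set, namely the distributions produced by interventions that resemble those seen in training and are stronger by at most a factor $\gamma$. Anchor regression \citep{anchor} and DRIG \citep{drig} solve the resulting finite-radius problem among linear predictors.

\citet{sola} extended this approach to covariates that follow a linear structural causal model (SCM) after a nonlinear transformation. Their method, CIRRL, learns the transformation and applies DRIG to the learned representation. Their main theorem states that the result is optimal among all square-integrable predictors, provided that the noise and the test intervention are elliptical and that the mean of the intervention lies in a certain subspace. They leave the relaxation of ellipticity as future work.

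The difficulty is that a test intervention is added to the noise and is independent of it. Any non-Gaussian structure in the noise therefore enters every test distribution, and a nonlinear function of the representation may exploit it. One might expect this advantage to shrink as $\gamma$ grows but never to vanish. We show that, when the training interventions span all directions, it vanishes at a finite radius that depends on the noise only through its covariance. In the simplest case, the least favorable intervention contains an independent copy of the noise in which the sign of the prediction residual is reversed. No predictor can tell the copy from the original, and so the two residuals cancel in conditional mean.

We obtain three main results. Theorem~\ref{thm:main} proves exact optimality for arbitrary noise and arbitrary test interventions under a second-moment condition with best possible constants. Theorem~\ref{thm:value} determines, at every radius, how much any predictor can gain over CIRRL under infinitely divisible noise, and bounds the gain under arbitrary noise. Theorem~\ref{thm:all} identifies the noise distributions that need no condition on the radius. It implies that the theorem of \citet{sola} does not hold as stated for non-Gaussian elliptical noise, so a restriction such as the one in Theorem~\ref{thm:main} is needed even in their setting.

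\section{Related work}

\subsection{Distributionally robust prediction}

The closest work is \citet{sola}, whose model, uncertainty set and predictor we keep. The finite-radius guarantees of \citet{anchor} and \citet{drig}, and the recent ones of \citet{berarducci} and \citet{londschien}, concern linear predictors. Worst-case optimality in nonlinear function classes has been proved for invariant or causal predictors under sufficiently rich or strong interventions \citep{rojas,christiansen,kuehne}. The predictor studied here is in general not invariant, and the interventions have bounded second moments.

If an uncertainty set constrains only the second moments of the entire test distribution, it contains a Gaussian least favorable law, and a linear predictor is minimax by a classical argument. Affine estimators are also minimax for Wasserstein balls around suitable elliptical laws \citep{nguyen}. Neither argument applies when each test distribution has a fixed, arbitrary noise law as a convolution factor.

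\subsection{Linearity of conditional expectations}

Characterizing distributions by linearity of regression, through differential equations for characteristic functions, is a classical subject \citep{klr}. \citet{avr} study a signal observed in independent additive noise. In the scalar case they show that the conditional mean is linear when one characteristic function is the appropriate power of the other. They note that such a power exists for integer exponents, and for all exponents exactly under infinite divisibility, and they give a differential condition for vectors. \citet{arb} use this matching condition to construct a jammer that forces linear strategies in a scalar communication game.

We borrow both the use of convolution powers (Lemma~\ref{lem:copy}) and the idea that an adversary should make the regression linear. The scalar case of Theorem~\ref{thm:all} is close to Corollary~2 of \citet{avr}. In our problem the adversary moves the covariates and the response jointly under a matrix constraint, and the response may depend on the covariates in an arbitrary way through the noise. The reversal of the residual, the resulting thresholds and their converses, and the formula for the minimax risk are, to our knowledge, new.

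\section{Method}

\subsection{Model setup}

Let $X\in\R^d$ be the covariates, $Y\in\R$ the response and $Z=\phi^*(X)\in\R^k$ the latent representation. Following \citet{sola}, an intervention $v$ generates data according to
\begin{equation}\label{eq:scm}
\begin{pmatrix}\phi^*(X^v)\\ Y^v\end{pmatrix}
=\mathbf B\begin{pmatrix}\phi^*(X^v)\\ Y^v\end{pmatrix}+\varepsilon+v .
\end{equation}
Here $\mathbf I-\mathbf B$ is invertible, $\varepsilon$ is centered with a finite, nonsingular covariance, and $v$ is independent of $\varepsilon$. The finitely many training environments $e\in\mathcal E$ have square-integrable interventions $v=\delta^e$, with $\delta^0=0$, and positive weights $\omega^e$ that sum to one. For $\gamma\ge0$, the worst-case risk of a measurable function $f$ is
\[
\Lg(f)=\sup_{v\in C^\gamma}\Ex\big(Y^v-f(X^v)\big)^2,
\qquad
C^\gamma=\Big\{v:\ \Ex[vv^\top]\preceq\gamma\sum_{e}\omega^e\,\Ex[\delta^e\delta^{e\top}]\Big\}.
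\]

We work with the reduced form. Put $U^e=(Z^e,Y^e)$ and $V=(\mathbf I-\mathbf B)^{-1}v$, and define
\[
\Sigma=\Ex[U^0U^{0\top}]\succ0,\qquad
\Delta=\sum_e\omega^e\big(\Ex[U^eU^{e\top}]-\Sigma\big)\succeq0,\qquad
\Gamma=\gamma\Delta .
\]
The test data are $(Z,Y)=U^0+V$ with $V$ independent of $U^0$, and $v\in C^\gamma$ if and only if $\Ex[VV^\top]\preceq\Gamma$. We call such a $V$ \emph{admissible}. Every $\Delta\succeq0$ arises from some choice of training interventions. The subscripts $Z$ and $Y$ select the first $k$ coordinates and the last coordinate.

By the \emph{noise law} we mean the law $P$ of $U^0=(\mathbf I-\mathbf B)^{-1}\varepsilon$. Let $\Pall$ be the set of all centered laws with covariance $\Sigma$, and let $\Pid$ consist of its infinitely divisible members. The latter class covers Gaussian, multivariate $t$ and Laplace noise, as well as noise with independent centered gamma or Poisson components.

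\begin{assumption}\label{as:suff}
Under every intervention, $\Ex[Y\mid X]=\Ex[Y\mid\phi^*(X)]$.
\end{assumption}

This holds, for instance, if $X$ is the image of $Z$ under an injective decoder. \citet{sola} treat it as part of the model and use it in their proof.

\subsection{Two-step approach}

The first step of CIRRL learns an encoder $\widehat\phi$. Like \citet{sola}, we analyze the method at the population level, given that this step succeeds.

\begin{assumption}\label{as:id}
$\widehat\phi=N\phi^*+m$ for an invertible matrix $N$ and a vector $m$.
\end{assumption}

Sufficient conditions are given by \citet{kivva} for Gaussian mixtures, and by \citet{ahuja} for polynomial decoders without a parametric latent law. Assumptions~\ref{as:suff} and~\ref{as:id} are in force throughout. Both are trivial in the linear model $\phi^*=\widehat\phi=\mathrm{id}$.

The second step minimizes the DRIG loss over linear functions of the centered encoder, which equals $N\phi^*$. For $b\in\R^k$ let
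\[
w_b=(-b,1),\qquad s(b)=w_b^\top\Sigma w_b,\qquad t(b)=w_b^\top\Gamma w_b .
\]
The DRIG loss of $b^\top\phi^*$ is $s(b)+t(b)$. Its risk under $V$ is $s(b)+\Ex(w_b^\top V)^2$, which is maximized by $V\sim\mathcal N(0,\Gamma)$. Hence $\Lg(b^\top\phi^*)=s(b)+t(b)$, as in Proposition~1 of \citet{sola}. The CIRRL predictor and its worst-case risk are thus
\[
\fh=b_\gamma^\top\phi^*,\qquad
\Lg(\fh)=\ell(\gamma):=\min_b\,w_b^\top(\Sigma+\gamma\Delta)w_b ,
\]
where $b_\gamma$ is the unique minimizer. We write $\Lg^*(P)=\inf_f\Lg(f)$ for the infimum over all measurable $f$, and call $\fh$ \emph{minimax} if $\Lg^*(P)=\ell(\gamma)$.

\subsection{Theoretical guarantees}

All proofs are in Appendix~\ref{app:proofs}. We begin with a criterion for a given noise law. Call a square-integrable $V$, independent of $U^0$, \emph{matching} if $(Z,Y)=U^0+V$ satisfies $\Ex[Y\mid Z]=b_\gamma^\top Z$.

\begin{proposition}\label{prop:crit}
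For every noise law the following are equivalent.
\begin{itemize}
\item[(i)] $\fh$ is minimax.
\item[(ii)] There is an admissible matching $V$.
\item[(iii)] There is a matching $V$ with $\Ex[V_ZV_Z^\top]\preceq\Gamma_{ZZ}$ and $\Ex(w_{b_\gamma}^\top V)^2\le t(b_\gamma)$.
\end{itemize}
If they fail, then $\Lg(\fh+g\circ\phi^*)<\Lg(\fh)$ for some bounded continuous $g$.
\end{proposition}

Condition (iii) splits the constraint into one budget for the representation and one for the residual. We measure each relative to the noise:
\begin{equation}\label{eq:qr}
q=q_\gamma=\lambda_{\min}\big(\Sigma_{ZZ}^{-1/2}\,\Gamma_{ZZ}\,\Sigma_{ZZ}^{-1/2}\big),
\qquad
r=r_\gamma=\frac{t(b_\gamma)}{s(b_\gamma)} .
\end{equation}
The quantities $q$, $r$ and $\ell$ do not change when $Z$ is replaced by $NZ$. They can therefore be computed from the second moments that CIRRL already uses.

Let $h:[1,\infty)\to(0,1]$ interpolate linearly between the values $h(n)=1/n$ at the integers. For $q\in[n,n+1]$,
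\begin{equation}\label{eq:h}
h(q)=\frac{2n+1-q}{n(n+1)},\qquad
1\le q\,h(q)\le1+\frac1{4n(n+1)}\le\frac98 .
\end{equation}
The following theorem is our central result.

\begin{theorem}\label{thm:main}
Fix $\Sigma\succ0$, $\Delta\succeq0$ and $\gamma\ge0$.
\begin{itemize}
\item[(a)] If $q\ge1$ and $r\ge h(q)$, then
\[
\Lg(\fh)=\min_{f\ \mathrm{measurable}}\Lg(f)\qquad\text{for every }P\in\Pall .
\]
In particular, this holds if $\gamma\Delta\succeq\Sigma$, and it holds if $q\ge1$ and $qr\ge9/8$.
\item[(b)] $\fh$ is minimax for every $P\in\Pid$ if and only if $qr\ge1$.
\item[(c)] If $q<1$ or $qr<1$, then $\fh$ is not minimax for some $P\in\Pall$ with a positive density.
\end{itemize}
\end{theorem}

If $q<1$ or $q$ is an integer, parts (a) and (c) give a necessary and sufficient condition for distribution-free optimality. Otherwise they leave the band $1\le qr<q\,h(q)$. The next result shows that the necessary condition is not sufficient there. At $q_0=3/2$ it shows that $9/8$ cannot be replaced by a smaller constant.

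\begin{proposition}\label{prop:98}
Let $1<q_0<2$ and $1/q_0\le r_0<h(q_0)$. There is a model with $k=1$, $\Delta\succ0$, $q=q_0$ and $r=r_0$ in which $\fh$ is not minimax.
\end{proposition}

In terms of the radius, Theorem~\ref{thm:main} reads as follows.

\begin{corollary}\label{cor:radius}
Let $\Delta\succ0$. Then $\fh$ is minimax for every $P\in\Pall$ whenever $\gamma\ge\lambda_{\max}(\Delta^{-1}\Sigma)$. The equation $q_\gamma r_\gamma=1$ has a unique solution $\gamma_*$, and $\fh$ is minimax for every $P\in\Pid$ if and only if $\gamma\ge\gamma_*$. If instead $\Delta$ is singular, then at each radius there is a $P\in\Pid$ for which $\fh$ is not minimax.
\end{corollary}

When optimality fails, it is natural to ask by how much. The answer is determined by the DRIG risk at larger radii. For real $n\ge0$ put
\[
W_\gamma(n)=\inf_{u\ge1}\ \frac{n+1/u}{n+1}\;\ell(u\gamma).
\]

\begin{theorem}\label{thm:value}
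For all $\Sigma\succ0$, $\Delta\succeq0$ and $\gamma\ge0$,
\[
W_\gamma(\lfloor q\rfloor)\ \le\ \inf_{P\in\Pall}\Lg^*(P)\ \le\ \inf_{P\in\Pid}\Lg^*(P)\ =\ W_\gamma(q).
\]
Consequently $\Lg(\fh)\le(1+1/\lfloor q\rfloor)\,\Lg^*(P)$ for every $P\in\Pall$ if $q\ge1$, and $\Lg(\fh)\le(1+1/q)\,\Lg^*(P)$ for every $P\in\Pid$ if $q>0$.
\end{theorem}

These bounds do not involve $r$, so they also apply when the response is never intervened on. The value $W_\gamma(q)$ is approached by noise with rare large jumps and by predictors with a single kink, $b^\top z+a|\nu^\top z|$.

Finally, we fix the noise law and ask for optimality without any condition on the radius or the training environments.

\begin{theorem}\label{thm:all}
For a fixed noise law, $\fh$ is minimax for all $\Delta\succ0$ and $\gamma>0$ if and only if $\Ex[Y^0\mid Z^0]$ is linear in $Z^0$ and
\[
Z^0\text{ is Gaussian, when }k\ge2;\qquad Z^0\text{ is infinitely divisible, when }k=1 .
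\]
In that case $\fh$ is minimax for all $\Delta\succeq0$ and $\gamma\ge0$.
\end{theorem}

\begin{remark}
An elliptical vector with a nondegenerate Gaussian marginal is Gaussian. For $k\ge2$, every non-Gaussian elliptical noise law therefore violates the conclusion of the main theorem of \citet{sola} for some $\Delta\succ0$ and $\gamma>0$. This remains true if the supremum in $\Lg$ is restricted to elliptical interventions satisfying their mean condition. Indeed, the worst case for $\fh$ is attained by a centered Gaussian intervention, which meets both requirements, while the restriction can only lower the risk of a competitor.

Their proof applies the elliptical regression formula to $\varepsilon+v$, but a sum of independent elliptical vectors need not be elliptical. If the sum is elliptical for some centered $V$ with covariance $\Gamma$, then this $V$ is matching, and Proposition~\ref{prop:crit} recovers their conclusion.
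\end{remark}

\section{Examples}

\subsection{Interventions proportional to the noise}

Let $\Delta=\Sigma$. Then $q=r=\gamma$ and $\ell(\gamma)=(1+\gamma)\ell(0)$. By Theorem~\ref{thm:main}, CIRRL is minimax for every noise law if and only if $\gamma\ge1$. Thus the constant in the condition $\gamma\Delta\succeq\Sigma$ is sharp, as are both constants in part (c). For $0<\gamma<1$ the infimum defining $W_\gamma(q)$ is attained at $u=1/\gamma$, and
\[
\inf_{P\in\Pid}\frac{\Lg^*(P)}{\Lg(\fh)}=\frac{4\gamma}{(1+\gamma)^2}.
\]
At small radii a nonlinear function of the representation can therefore be better by an arbitrarily large factor.

\subsection{No intervention on the response}

Let $\Sigma=\mathbf I$ and $\Delta=\operatorname{diag}(1,\dots,1,0)$. Then $q=\gamma$, $r=0$ and $\ell\equiv1$, so $W_\gamma(q)=q/(q+1)$. The factor $1+1/q$ in Theorem~\ref{thm:value} is thus best possible for every $q>0$.

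\section{Conclusion}

Once the uncertainty set is large enough relative to the noise, a linear function of the identified representation is the most robust of all predictors, whatever the noise distribution. Whether the set is large enough can be checked from second moments. For infinitely divisible noise we determined both the exact threshold and the largest gain below it. For arbitrary noise, the exact boundary for a given pair $(\Sigma,\Delta)$ inside the band $1\le qr<q\,h(q)$ remains open. Our results hold at the population level and take affine identification as given. The effect of estimating the encoder is a separate question.

\begin{thebibliography}{99}

\bibitem[Ahuja et~al.(2023)]{ahuja}
K.~Ahuja, D.~Mahajan, Y.~Wang and Y.~Bengio.
Interventional causal representation learning. \emph{ICML}, 2023.

\bibitem[Akyol et~al.(2012)]{avr}
E.~Akyol, K.~Viswanatha and K.~Rose.
On conditions for linearity of optimal estimation.
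\emph{IEEE Transactions on Information Theory}, 58(6):3497--3508, 2012.

\bibitem[Akyol et~al.(2013)]{arb}
E.~Akyol, K.~Rose and T.~Ba\c{s}ar.
On optimal jamming over an additive noise channel. arXiv:1303.3049, 2013.

\bibitem[Berarducci et~al.(2026)]{berarducci}
A.~Berarducci, M.~Lembo, V.~Vinciotti and E.~C. Wit.
Causal regularization for robust prediction. arXiv:2611.18814, 2026.

\bibitem[Christiansen et~al.(2022)]{christiansen}
R.~Christiansen, N.~Pfister, M.~E. Jakobsen, N.~Gnecco and J.~Peters.
A causal framework for distribution generalization.
\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 44(10), 2022.

\bibitem[Kagan et~al.(1973)]{klr}
A.~M. Kagan, Yu.~V. Linnik and C.~R. Rao.
\emph{Characterization Problems in Mathematical Statistics}. Wiley, 1973.

\bibitem[Kivva et~al.(2022)]{kivva}
B.~Kivva, G.~Rajendran, P.~Ravikumar and B.~Aragam.
Identifiability of deep generative models without auxiliary information. \emph{NeurIPS}, 2022.

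\bibitem[K\"uhne et~al.(2026)]{kuehne}
L.~K\"uhne, F.~Schur and J.~Peters.
Prediction-intervention games and invariant sets. arXiv:2605.16828, 2026.

\bibitem[Londschien(2026)]{londschien}
M.~Londschien.
CVaR anchor regression protects against rare shifts. arXiv:2609.27034, 2026.

\bibitem[Nguyen et~al.(2023)]{nguyen}
V.~A. Nguyen, S.~Shafieezadeh-Abadeh, D.~Kuhn and P.~Mohajerin Esfahani.
Bridging Bayesian and minimax mean square error estimation via Wasserstein distributionally robust optimization.
\emph{Mathematics of Operations Research}, 48(1), 2023.

\bibitem[Rojas-Carulla et~al.(2018)]{rojas}
M.~Rojas-Carulla, B.~Sch\"olkopf, R.~Turner and J.~Peters.
Invariant models for causal transfer learning.
\emph{Journal of Machine Learning Research}, 19(36), 2018.

\bibitem[Rothenh\"ausler et~al.(2021)]{anchor}
D.~Rothenh\"ausler, N.~Meinshausen, P.~B\"uhlmann and J.~Peters.
Anchor regression: heterogeneous data meet causality.
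\emph{Journal of the Royal Statistical Society, Series B}, 83(2):215--246, 2021.

\bibitem[Shen et~al.(2023)]{drig}
X.~Shen, P.~B\"uhlmann and A.~Taeb.
Causality-oriented robustness: exploiting general noise interventions. arXiv:2307.10299, 2023.

\bibitem[Sola et~al.(2025)]{sola}
M.~Sola, P.~B\"uhlmann and X.~Shen.
Causality-inspired robustness for nonlinear models via representation learning. arXiv:2505.12868, 2025.

\end{thebibliography}

\appendix

\section{Symbols}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$U^0=(Z^0,Y^0)$, $\Sigma$ & Noise in reduced form, and its covariance\\
$V$, $\Gamma=\gamma\Delta$ & Test intervention in reduced form, and the bound on its second moment\\
$s(b)$, $t(b)$ & Observational risk of $b^\top Z$, and its largest increase under intervention\\
$b_\gamma$, $\ell(\gamma)$ & CIRRL coefficient and worst-case risk\\
$q$, $r$ & Relative budgets for the representation and the residual\\
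$\Lg^*(P)$ & Minimax risk over all measurable predictors\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

For a given $b$ we write $R^0=w_b^\top U^0$, $V_R=w_b^\top V$ and $R=R^0+V_R=Y-b^\top Z$. Unless another $b$ is specified, $b=b_\gamma$. We abbreviate $w_b,s(b),t(b)$ to $w,s,t$. The pair $(V_Z,V_R)$ is an invertible linear function of $V$, and $V$ is admissible if and only if
\begin{equation}\label{eq:block}
\begin{pmatrix}
\Gamma_{ZZ}-\Ex[V_ZV_Z^\top] & (\Gamma w)_Z-\Ex[V_ZV_R]\\[2pt]
\big((\Gamma w)_Z-\Ex[V_ZV_R]\big)^\top & t-\Ex V_R^2
\end{pmatrix}\succeq0 .
\end{equation}
The normal equations for $b=b_\gamma$ are
\begin{equation}\label{eq:normal}
(\Sigma w)_Z+(\Gamma w)_Z=0 .
\end{equation}
By Assumption~\ref{as:suff}, for every admissible $V$ and every $b$,
\begin{equation}\label{eq:bayes}
\Lg^*(P)\ \ge\ \Ex\big(Y-\Ex[Y\mid Z]\big)^2=\Ex\big(R-\Ex[R\mid Z]\big)^2 .
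\end{equation}
By \eqref{eq:qr} we can fix $\nu\in\R^k$ with $\nu^\top\Sigma_{ZZ}\nu=1$ and $\nu^\top\Gamma_{ZZ}\nu=q$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

\subsection{The matching criterion}

Let $\mathcal M(\Gamma)$ be the set of laws of admissible interventions. It is convex and tight, and it is weakly closed by the portmanteau theorem, so it is weakly compact. For bounded continuous $g$, the function $x\mapsto\Ex[(U^0+x)\,g(Z^0+x_Z)]$ is continuous and grows at most linearly. Second moments are bounded on $\mathcal M(\Gamma)$, so uniform integrability shows that
\begin{equation}\label{eq:cont}
\operatorname{law}(V)\mapsto\Ex[(U^0+V)\,g(Z)]\quad\text{is affine and weakly continuous on }\mathcal M(\Gamma).
\end{equation}
Also, $V$ is matching if and only if $\Ex[R\,g(Z)]=0$ for all bounded continuous $g$. In particular, a mixture of matching laws is matching.

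\begin{proof}[Proof of Proposition~\ref{prop:crit}]
Clearly (ii) implies (iii). Assume (iii). Since $U^0$ is centered and independent of $V$,
\[
0=\Ex[ZR]=(\Sigma w)_Z+\Ex[V_ZV_R].
\]
By \eqref{eq:normal}, the off-diagonal block of \eqref{eq:block} vanishes. Add to $V_R$ an independent centered Gaussian variable of variance $t-\Ex V_R^2$. The new intervention is still matching, is admissible by \eqref{eq:block}, and has $\Ex R^2=s+t=\ell(\gamma)$. Now \eqref{eq:bayes} gives (i).

Suppose that (ii) fails. For $\mu\in\mathcal M(\Gamma)$ let $\Phi_g(\mu)=\Ex[R\,g(Z)]$ with $V\sim\mu$. As $g$ ranges over the bounded continuous functions, the closed sets $\{\Phi_g=0\}$ have empty intersection. By compactness, the same is true for finitely many functions $g_1,\dots,g_j$. The image of $\mathcal M(\Gamma)$ under $(\Phi_{g_1},\dots,\Phi_{g_j})$ is then a compact convex set that omits the origin. Strict separation yields a linear combination $g$ of the $g_i$ with $\Phi_g\ge1$ on $\mathcal M(\Gamma)$. For every admissible $V$ and $\eta>0$,
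\[
\Ex\big(R-\eta g(Z)\big)^2\le\ell(\gamma)-2\eta+\eta^2\|g\|_\infty^2 .
\]
Taking $\eta$ small shows that (i) fails and proves the last assertion.
\end{proof}

\subsection{Two constructions}

The first lemma supplies the least favorable interventions. It is the known identity behind the matching condition of \citet{avr}, and we include its short proof.

\begin{lemma}\label{lem:copy}
Let $U$ be a centered, square-integrable random vector with characteristic function $\varphi$. Let $n>0$, and suppose that $n$ is an integer or that $U$ is infinitely divisible. Let $U'$ be independent of $U$ with characteristic function $\varphi^n$. Then $U'$ is centered, $\operatorname{Cov}(U')=n\operatorname{Cov}(U)$, and $\Ex[nU-U'\mid U+U']=0$.
\end{lemma}

\begin{proof}
In the infinitely divisible case $\varphi$ has no zeros, and $\varphi^n=\exp(n\log\varphi)$ with the continuous logarithm. In both cases $\varphi^n$ is a twice continuously differentiable characteristic function, and differentiation at zero gives the moments. For all $\tau$,
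\[
\Ex\big[(nU-U')e^{i\tau^\top(U+U')}\big]=-i\big(n\varphi^n\nabla\varphi-\varphi\,\nabla(\varphi^n)\big)(\tau)=0 .
\]
Uniqueness of Fourier transforms of finite signed measures gives the claim.
\end{proof}

The second lemma supplies noise laws under which a nonlinear predictor does well.

\begin{lemma}\label{lem:kink}
Let $b\in\R^k$, $a\ge0$ and $f(x)=b^\top\phi^*(x)+a|\nu^\top\phi^*(x)|$. There are laws $P_p\in\Pid$, $0<p<1$, with positive densities, under which
\[
\limsup_{p\to0}\Lg(f)\le\big(\sqrt{s(b)}-a\big)^2+\big(\sqrt{t(b)}+a\sqrt q\big)^2 .
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be Poisson with mean $p$, let $G$ be an independent standard Gaussian variable, and put
\[
\zeta=\sqrt{(1-p)/p}\;(\Pi-p)+\sqrt p\,G .
\]
This variable is infinitely divisible, with mean zero, variance one and a positive density. Since $\zeta\ge-\sqrt p\,(1+|G|)$,
\begin{equation}\label{eq:zeta}
\Ex|\zeta|=\Ex(|\zeta|-\zeta)\le\big\||\zeta|-\zeta\big\|_2\le4\sqrt p .
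\end{equation}

Consider the linear forms $A=\nu^\top Z^0$ and $T=R^0/\sqrt s$ of $U^0$. They are linearly independent and have norm one for the inner product defined by $\Sigma$. Hence $A_\pm=(T\pm A)/2$ are orthogonal, with norms in $(0,1)$. Normalize these two forms and complete them to an orthonormal basis of linear forms. Define $P_p$ by letting the $k+1$ basis forms be independent copies of $\zeta$. Then $P_p\in\Pid$, and $P_p$ has a positive density.

For real $x,y$ we have $(|x|+|y|-|x+y|)^2\le4|x||y|$. Independent variables $\xi_1,\xi_2$ therefore satisfy
\begin{equation}\label{eq:abs}
\big\||\xi_1+\xi_2|-|\xi_1|-|\xi_2|\big\|_2\le2\sqrt{\Ex|\xi_1|\,\Ex|\xi_2|}.
\end{equation}
Since $A=A_+-A_-$ and $T=A_++A_-$, the bounds \eqref{eq:zeta} and \eqref{eq:abs} give $\Ex|A|\le8\sqrt p$ and $\||A|-T\|_2\le16\sqrt p$. Let $V$ be admissible and $D=\nu^\top V_Z$, so that $\|D\|_2\le\sqrt q$ and $\|V_R\|_2\le\sqrt t$. Using \eqref{eq:abs} again,
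\[
\big\||A+D|-T-|D|\big\|_2\le\eta_p:=16\sqrt p+2\big(8\sqrt{pq}\big)^{1/2}.
\]
The prediction error $Y-f(X)=\sqrt s\,T+V_R-a|A+D|$ is thus within $L^2$ distance $a\eta_p$ of
\[
(\sqrt s-a)\,T+(V_R-a|D|).
\]
The two summands are independent and the first is centered. Their sum has second moment at most $(\sqrt s-a)^2+(\sqrt t+a\sqrt q)^2$. Since $\eta_p$ does not depend on $V$ and tends to zero, the lemma follows.
\end{proof}

\subsection{The thresholds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n$ and $U'=(Z',Y')$ be as in Lemma~\ref{lem:copy} with $U=U^0$. Define $V^{(n)}$ by
\[
V^{(n)}_Z=Z',\qquad V^{(n)}_R=-\frac1n\,w^\top U' .
\]
Under this intervention $R=w^\top(nU^0-U')/n$, and $Z$ is a function of $U^0+U'$. By the lemma, $V^{(n)}$ is matching, and
\begin{equation}\label{eq:cost}
\Ex\big[V^{(n)}_ZV^{(n)\top}_Z\big]=n\Sigma_{ZZ},\qquad \Ex\big(V^{(n)}_R\big)^2=s/n .
\end{equation}

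\emph{Part (a).} Let $n=\lfloor q\rfloor\ge1$. Mix the laws of $V^{(n)}$ and $V^{(n+1)}$ with weights $n+1-q$ and $q-n$. The resulting $V$ is matching, and \eqref{eq:cost} gives
\[
\Ex[V_ZV_Z^\top]=q\Sigma_{ZZ}\preceq\Gamma_{ZZ},\qquad \Ex V_R^2=h(q)\,s\le rs=t .
\]
Proposition~\ref{prop:crit} shows that $\fh$ is minimax. If $\Gamma\succeq\Sigma$, then $q\ge1$ and $r\ge1\ge h(q)$. If $q\ge1$ and $qr\ge9/8$, then $r\ge h(q)$ by \eqref{eq:h}.

\emph{Part (b).} If $qr\ge1$ and $P\in\Pid$, then $V^{(q)}$ satisfies Proposition~\ref{prop:crit}(iii) by \eqref{eq:cost}. If $qr<1$, apply Lemma~\ref{lem:kink} with $b=b_\gamma$ and $a=(\sqrt s-\sqrt{qt})/(1+q)>0$. The bound in that lemma equals
\[
s+t-\frac{(\sqrt s-\sqrt{qt})^2}{1+q}<\ell(\gamma),
\]
so $\fh$ is not minimax under $P_p$ for small $p$.

\emph{Part (c).} The case $qr<1$ was just treated, so let $q<1$. The supremum of $\nu^\top m_Z$ over the open ellipsoid $\{m\in\R^{k+1}:m^\top\Sigma^{-1}m<1\}$ is one. The points of the ellipsoid with
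\[
a:=\nu^\top m_Z>\sqrt{(1+q)/2}
\]
therefore form a nonempty open set, and we choose one with $w^\top m\ne0$. Let $U^0=\xi m+G$, where $\xi$ is a uniform random sign and $G\sim\mathcal N(0,\Sigma-mm^\top)$ is independent of $\xi$. This law lies in $\Pall$ and has a positive density.

Let $V$ be admissible, taken independent of $(\xi,G)$. Then $\nu^\top Z/a=\xi+D$, where $D=\nu^\top(G_Z+V_Z)/a$ satisfies
\[
\Ex D^2\le(1-a^2+q)/a^2<1 .
\]
Let $\Lambda$ be the $4$-periodic function with $\Lambda(x)=1-|x|$ on $[-2,2]$. For all real $x$ we have $\Lambda(x-2)=-\Lambda(x)$ and $\Lambda(x)\ge1-|x|$. Hence $\Lambda(\nu^\top Z/a-1)=\xi\Lambda(D)$ and $\Ex\Lambda(D)>0$. Since $R=\xi\,w^\top m+w^\top(G+V)$,
\[
\Ex\big[R\,\Lambda(\nu^\top Z/a-1)\big]=(w^\top m)\,\Ex\Lambda(D)\ne0 .
\]
No admissible $V$ is matching, and Proposition~\ref{prop:crit} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:98}]
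Here $h(q_0)=(3-q_0)/2$. Choose $\rho\in(0,1)$ with $r_0<\rho^2h(q_0)$ and put
\[
\Sigma=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}q_0&-\rho\\ -\rho&r_0\end{pmatrix}.
\]
Both matrices are positive definite, and $b_\gamma=0$, $q=q_0$, $r=r_0$. Let $Z^0=\xi$ be a uniform random sign and let $Y^0=\rho\xi+\sqrt{1-\rho^2}\,G$, with $G$ an independent standard Gaussian variable.

Define an odd function $g$ by
\[
g(z)=\tfrac14z(z+2)\ \text{ on }[0,2],\qquad
g(z)=\tfrac14(4-z)(z+2)\ \text{ on }[2,4],\qquad
g(z)=0\ \text{ for }z\ge4,
\]
and let $g_\pm(x)=\{g(x+1)\pm g(x-1)\}/2$. On $[0,1]$ we have $g_+=x$ and $g_-=(x^2+3)/4$. On $[1,3]$ we have $g_+=1$ and $g_-=(5-x^2)/4$. On $[3,\infty)$ we have $g_+=-g_-\in[0,1]$. As $g_+$ is odd and $g_-$ is even, these three cases give
\begin{equation}\label{eq:cert}
2g_-(x)-g_+(x)^2\ge(3-x^2)/2\qquad\text{for all }x\in\R .
\end{equation}

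Suppose that $V=(D,-\rho H)$ is admissible and matching. Then $\Ex[(\xi-H)g(\xi+D)]=0$, and averaging over $\xi$ gives $\Ex g_-(D)=\Ex[Hg_+(D)]$. By \eqref{eq:cert},
\[
\frac{r_0}{\rho^2}\ge\Ex H^2\ge\Ex\big[2Hg_+(D)-g_+(D)^2\big]
=\Ex\big[2g_-(D)-g_+(D)^2\big]\ge\frac{3-q_0}2 .
\]
This contradicts the choice of $\rho$. By Proposition~\ref{prop:crit}, $\fh$ is not minimax.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:radius}]
Let $\Delta\succ0$. The first claim restates the condition $\gamma\Delta\succeq\Sigma$. Let $e_Y$ be the last unit vector. By \eqref{eq:normal}, $w$ is proportional to $(\Sigma+\gamma\Delta)^{-1}e_Y$. Let $\lambda_i>0$ be the eigenvalues of $\Sigma^{-1/2}\Delta\Sigma^{-1/2}$, and let $m_i$ be the squared coordinates of $\Sigma^{-1/2}e_Y$ in an orthonormal eigenbasis. Since $q_\gamma=\gamma q_1$,
\[
q_\gamma r_\gamma=q_1\,\frac{\sum_i m_i\lambda_i\,\gamma^2(1+\gamma\lambda_i)^{-2}}{\sum_i m_i(1+\gamma\lambda_i)^{-2}} .
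\]
The numerator increases continuously from zero, and the denominator decreases continuously to zero, both strictly. Thus $\gamma_*$ exists and is unique, and Theorem~\ref{thm:main}(b) applies.

Let $\Delta$ be singular. By Theorem~\ref{thm:main}(b) it suffices to show $qr<1$, and we may assume $q>0$. Put $c=(\Sigma w)_Z=-(\Gamma w)_Z$. In the coordinates $(Z,R)$, the Schur complement of $\Gamma_{ZZ}$ in $\Gamma$ is zero and that of $\Sigma_{ZZ}$ in $\Sigma$ is positive. Therefore $qt=q\,c^\top\Gamma_{ZZ}^{-1}c\le c^\top\Sigma_{ZZ}^{-1}c<s$.
\end{proof}

\subsection{The minimax risk below the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
We have $W_\gamma(n)=\inf_{u\ge1,\,b\in\R^k}F_n(u,b)$, where
\[
F_n(u,b)=\frac{(n+1/u)\,s(b)+(nu+1)\,t(b)}{n+1}.
\]

\emph{Upper bound.} Given $u\ge1$ and $b$, put $a=\sqrt s\,(u-1)/\{u(q+1)\}\ge0$. Expanding the squares gives
\[
F_q(u,b)-(\sqrt s-a)^2-(\sqrt t+a\sqrt q)^2=\frac{u-1}{q+1}\Big(\sqrt{qt}-\frac{\sqrt s}{u}\Big)^2\ge0 .
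\]
By Lemma~\ref{lem:kink}, $\inf_{P\in\Pid}\Lg^*(P)\le W_\gamma(q)$.

\emph{Lower bound.} Let $0\le n\le q$, and suppose that $n$ is an integer or that $P\in\Pid$. We show that $\Lg^*(P)\ge W_\gamma(n)$, in three cases.

\emph{Case 1: $n>0$ and $\Gamma\succ0$.} The function $F_n$ is continuous and coercive on $[1,\infty)\times\R^k$, so it has a minimizer $(u,b)$. We use the coordinates $(Z,R)$ of this $b$. The first-order conditions are
\[
(\Sigma w)_Z+u(\Gamma w)_Z=0,\qquad \kappa:=t-\frac{s}{nu^2}\ge0,\qquad (u-1)\kappa=0 .
\]
Take $U'$ from Lemma~\ref{lem:copy}, let $R'=w^\top U'$ and $\theta=1/(nu)$, and let $G$ be an independent standard Gaussian variable. Define
\[
V_Z=Z',\qquad V_R=-\theta R'+\sqrt\kappa\,G .
\]
Then $\Ex[V_ZV_Z^\top]=n\Sigma_{ZZ}\preceq\Gamma_{ZZ}$, $\Ex[V_ZV_R]=-(\Sigma w)_Z/u=(\Gamma w)_Z$ and $\Ex V_R^2=t$. By \eqref{eq:block}, $V$ is admissible. Moreover,
\[
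R=\frac{1-n\theta}{n+1}(R^0+R')+\frac{1+\theta}{n+1}(nR^0-R')+\sqrt\kappa\,G .
\]
By Lemma~\ref{lem:copy}, the first term is $\Ex[R\mid U^0+U']$. Since $Z$ is a function of $U^0+U'$, \eqref{eq:bayes} gives
\[
\Lg^*(P)\ge\frac{n(1+\theta)^2}{n+1}\,s+\kappa=\frac{(nu+1)^2}{n(n+1)u^2}\,s+\kappa .
\]
Substituting $t=s/(nu^2)+\kappa$ in $F_n$ and using $u\kappa=\kappa$ shows that the right side equals $F_n(u,b)=W_\gamma(n)$.

\emph{Case 2: $n>0$ and $\Gamma$ singular.} Here $\Gamma_{ZZ}\succ0$ because $q>0$. With $\beta=\Gamma_{ZZ}^{-1}\Gamma_{ZY}$ and $Mz=(z,\beta^\top z)$, we have $\Gamma=M\Gamma_{ZZ}M^\top$ and $\Gamma w_\beta=0$. For $\eta>0$ the matrix $\Gamma_\eta=\Gamma+\eta\,e_Ye_Y^\top$ is positive definite and has the same block $\Gamma_{ZZ}$. Let $V$ be the intervention constructed in Case~1 for $\Gamma_\eta$. Since $F_n$ is monotone in $\Gamma$, it satisfies $\|Y-\Ex[Y\mid Z]\|_2^2\ge W_\gamma(n)$.

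The intervention $MV_Z$ is admissible for $\Gamma$. It produces the same $Z$ as $V$, and a response that differs by $w_\beta^\top V$. The second moment of this difference is at most $w_\beta^\top\Gamma_\eta w_\beta=\eta$. Hence \eqref{eq:bayes} gives $\Lg^*(P)^{1/2}\ge W_\gamma(n)^{1/2}-\sqrt\eta$, and we let $\eta\to0$.

\emph{Case 3: $n=0$.} Now $W_\gamma(0)=\inf_bt(b)$, so $W_\gamma(0)\,e_Ye_Y^\top\preceq\Gamma$. A centered Gaussian shift of $Y$ alone with variance $W_\gamma(0)$ is therefore admissible, and \eqref{eq:bayes} gives the claim.

Taking $n=\lfloor q\rfloor$ and $n=q$ proves the displayed statement of the theorem. The two ratio bounds follow because $\ell$ is nondecreasing, so that $W_\gamma(n)\ge\ell(\gamma)\,n/(n+1)$.
\end{proof}

\subsection{Optimality at all radii}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
\emph{Sufficiency.} Let $\Gamma\succeq0$ and write $Y^0=b_0^\top Z^0+\zeta$ with $\Ex[\zeta\mid Z^0]=0$. Then $\Ex[\zeta\mid Z]=0$ under every intervention.

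If $Z^0$ is Gaussian, take $V\sim\mathcal N(0,\Gamma)$. The variables $R-\zeta$ and $Z$ are centered and jointly Gaussian, and they are uncorrelated by \eqref{eq:normal}. Hence $V$ is matching.

If $k=1$ and $Z^0$ is infinitely divisible, write $R^0=cZ^0+\zeta$. By \eqref{eq:normal} and the Cauchy--Schwarz inequality,
\[
(c\,\Sigma_{ZZ})^2=(\Gamma w)_Z^2\le\Gamma_{ZZ}\,t=q\,\Sigma_{ZZ}\,t .
\]
If $q=0$, then $c=0$ and $V=0$ is matching. Otherwise apply Lemma~\ref{lem:copy} to $Z^0$ with $n=q$, and put $V_Z=Z'$ and $V_R=-cZ'/q$. This $V$ is matching, with $\Ex V_Z^2=\Gamma_{ZZ}$ and $\Ex V_R^2=c^2\Sigma_{ZZ}/q\le t$. In each case Proposition~\ref{prop:crit} shows that $\fh$ is minimax.

\emph{Necessity.} By Proposition~\ref{prop:crit}, an admissible matching intervention exists for every $\Gamma\succ0$. We first extend this to $\Gamma\succeq0$. Take matching laws $\mu_j\in\mathcal M(\Gamma+\mathbf I/j)$. A subsequence converges weakly, and its limit lies in $\bigcap_j\mathcal M(\Gamma+\mathbf I/j)=\mathcal M(\Gamma)$. The CIRRL coefficient is continuous in $\Gamma$, so \eqref{eq:cont}, applied on $\mathcal M(\Gamma+\mathbf I)$, shows that the limit is matching for $\Gamma$.

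The choice $\Gamma=0$ gives $\Ex[Y^0\mid Z^0]=b_0^\top Z^0$. The change of variables $(Z,Y)\mapsto(\Sigma_{ZZ}^{-1/2}Z,\,Y-b_0^\top Z)$, with the corresponding change of $\Gamma$, preserves admissibility and the CIRRL residual. We may thus assume $\Sigma_{ZZ}=\mathbf I$ and $\Ex[Y^0\mid Z^0]=0$.

For $a\in\R^k\setminus\{0\}$ take $\Gamma=(a,1)(a,1)^\top$. Admissible interventions have the form $V=(a\xi,\xi)$ for a real random variable $\xi$ with $\Ex\xi^2\le1$. The CIRRL coefficient is $a/(1+|a|^2)$, and
\[
R=Y^0+\frac{\xi-a^\top Z^0}{1+|a|^2}.
\]
Let $\varphi$ be the characteristic function of $Z^0$, and let $\chi_a$ be that of $\xi$ for an admissible matching $V$. The identity $\Ex[Re^{i\tau^\top Z}]=0$ reads
\begin{equation}\label{eq:ode}
\chi_a'(a^\top\tau)\,\varphi(\tau)=\chi_a(a^\top\tau)\;a^\top\nabla\varphi(\tau),\qquad\tau\in\R^k .
\end{equation}
Both characteristic functions are twice continuously differentiable, and they satisfy $\operatorname{Re}\varphi(\tau)\ge1-|\tau|^2/2$ and $\operatorname{Re}\chi_a(x)\ge1-x^2/2$.

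Let $k\ge2$. For $|a|=1$ and $|\tau|<1$ we may take principal logarithms. Dividing \eqref{eq:ode} by $\chi_a(a^\top\tau)\varphi(\tau)$ and differentiating gives
\[
\nabla^2\log\varphi(\tau)\,a=(\log\chi_a)''(a^\top\tau)\,a .
\]
Every real unit vector is thus an eigenvector of the Hessian. Hence $\nabla^2\log\varphi(\tau)=\lambda(\tau)\mathbf I$, with $\lambda(\tau)=(\log\chi_a)''(a^\top\tau)$ for every unit vector $a$. Choosing $a$ orthogonal to $\tau$ gives $\lambda(\tau)=\lambda(0)=-1$. So $\varphi(\tau)=e^{-|\tau|^2/2}$ near zero. It follows that $Z^0$ has all moments and that they are those of the standard Gaussian law, which is determined by its moments.

Let $k=1$, and let $J$ be the largest open interval around zero on which $\varphi$ does not vanish. On $J$, the solution of \eqref{eq:ode} is
\[
\chi_a(a\tau)=\exp\big(a^2\log\varphi(\tau)\big),
\]
with the continuous logarithm. If $J$ had a finite endpoint $\tau_0$, then $\varphi(\tau_0)=0$, and so $\chi_a(a\tau_0)=0$ for all $a\neq0$. For small $a$ this contradicts $\operatorname{Re}\chi_a(a\tau_0)\ge1-a^2\tau_0^2/2$. Hence $J=\R$, and every positive power of $\varphi$ is a characteristic function. Thus $Z^0$ is infinitely divisible.
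\end{proof}

\end{document}
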